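# Three Moments Give a Valid Kernel Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The limiting null distribution of the kernel two-sample statistic is a weighted sum of $\chi^2$ variables, as is that of many other quadratic statistics. Its quantiles are often approximated by a Gamma law with the same two moments, or a shifted Gamma law with the same three. Neither approximation is consistent, and both are regarded as heuristics. We prove that the three-moment approximation is conservative at the 5% and 10% levels for every sequence of nonnegative weights. Among levels $\alpha\le0.1$, this guarantee holds if and only if $\alpha\ge\Phi(-\sqrt3)=0.0416\ldots$ A one-parameter maximization gives valid three-moment $p$-values at all smaller levels. We also find the exact worst case of the two-moment approximation for every $\alpha\le0.05$: its Type I error can approach 7.10% at nominal 5%, and 3.83% at nominal 1%. The proofs rest on a differential equation for the influence of a single weight on the tail probability.

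## 1 Introduction

The maximum mean discrepancy (MMD) compares two distributions through their embeddings in a reproducing kernel Hilbert space [7]. To turn it into a test, one needs an upper quantile of a weighted sum of $\chi^2$ variables, whose weights depend on the kernel and on the unknown distribution. The same need arises in kernel independence testing [9], and throughout the classical theory of quadratic statistics.

Gretton, Fukumizu, Harchaoui and Sriperumbudur [8] showed that this quantile can be estimated consistently from the Gram matrix spectrum. Their motivation was that moment matching comes with no guarantee. Yet in their benchmarks the moment-based tests kept the 5% level about as well as the consistent ones. Can this be relied upon for every kernel and every distribution?

The two-moment approximation goes back to Welch [17] and Satterthwaite [15], and the three-moment approximation to Pearson [14] and Imhof [13]. The latter is applied to the MMD in [19]. These methods have been justified by numerical comparisons [4, 13], by asymptotic expansions [10], and by bounds on the distance between the true and fitted laws [1, 6, 18]. Such bounds are informative for favourable weights, but do not give the sign of the error. We know of no earlier proof that either method controls its nominal level for all weights.

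Our main result is such a proof for three moments, at every level between $\Phi(-\sqrt3)$ and $0.1$. The lower endpoint is sharp. Our second result is the exact upper envelope of the tail given the variance, which determines how badly two moments can fail.

The closest earlier theorem is that of Székely and Bakirov [16], who found the corresponding envelope given the mean. Hallman [11] identified extremal weights given the variance and a bound on the largest weight, sufficiently far into the tail. As in those works and [3], we differentiate the tail with respect to the weights. What we add is an equation for this derivative as a function of the weight. At an extremal law its forcing term is a quadratic polynomial, and this allows us to work at conventional levels. In form, our result resembles the theorem that Student's test is conservative for Gaussian scale mixtures over a range of levels [2].

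Section 2 defines the two approximations. Section 3 states and proves the results, with two calculations deferred to the appendices. Section 4 gives numerical values.

## 2 Background

Let $k$ be a bounded kernel with a separable feature space, and draw $m$ points from each of $P$ and $Q$. When $P=Q$, the biased statistic satisfies [7, 8]
$$m\,\mathrm{MMD}_b^2\xrightarrow{D}W:=\sum_l\lambda_lg_l^2 ,\tag{1}$$
where the $g_l$ are independent standard normals and the $\lambda_l$ are twice the eigenvalues of the covariance operator $C$. We call any sequence $\lambda_l\ge0$ with $0<\sum_l\lambda_l<\infty$ a *spectrum*. Every spectrum occurs: take $k(x,x')=\frac12\sum_l\lambda_lx_lx_l'$ on sequences of independent random signs.

Write $t_j=\sum_l\lambda_l^j$, $\sigma=\sqrt{2t_2}$ and $X=(W-t_1)/\sigma$. The skewness of $X$ is $2\mu$, where
$$\mu=4t_3/\sigma^3\in(0,\sqrt2].$$

Let $G_\kappa$ denote a Gamma variable of shape $\kappa$ and unit scale. The variable $\mu(G_{1/\mu^2}-1/\mu^2)$ is a standardized $\chi^2$ with $2/\mu^2$ degrees of freedom, and also has skewness $2\mu$. Denote its tail by $T_\mu(x)$ and its upper $\alpha$ quantile by $q_\alpha(\mu)$. At $\mu=0$ we use the normal limit, so $T_0(x)=\Phi(-x)$ and $q_\alpha(0)=z_\alpha$.

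The *Gamma* (two-moment) threshold for $W$ is $t_1+\sigma q_\alpha(\sigma/t_1)$, where $\sigma/t_1\le\sqrt2$. The *Pearson* (three-moment) threshold is $t_1+\sigma q_\alpha(\mu)$. Their true sizes are
$$\mathrm{size}_2(\lambda,\alpha)=\mathbf P\big(X>q_\alpha(\sigma/t_1)\big),\qquad \mathrm{size}_3(\lambda,\alpha)=\mathbf P\big(X>q_\alpha(\mu)\big).$$

## 3 Theory

We first state the results. We then derive the differential equation, and apply it to three moments and to two.

### 3.1 Level of the moment-based tests

**Theorem 1**

*(a) For every spectrum,*
$$\mathbf P(X>x)\le T_\mu(x)\qquad\text{whenever }\ 1.2\le x\le\sqrt3+0.7\mu,$$
*with equality only if the nonzero weights are all equal.*

*(b) Let $0<\alpha\le0.1$. Then $\mathrm{size}_3(\lambda,\alpha)\le\alpha$ for every spectrum if and only if $\alpha\ge\Phi(-\sqrt3)$.*

*(c) For every spectrum and every $x\ge1.2$, with $g$ an independent standard normal,*
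$$\mathbf P(X>x)\le\max_{\mu\le a\le(2\mu)^{1/3}}\mathbf P\Big(\sqrt{1-\mu/a}\;g+a\big(G_{\mu/a^3}-\mu/a^3\big)>x\Big).$$

**Theorem 2** *For $x>1$, the supremum of $\mathbf P(X>x)$ over all spectra is*
$$M(x)=\max_n\mathbf P\big(\chi_n^2>n+x\sqrt{2n}\big),$$
*where $n$ ranges over the integers $1\le n\le\max\{1,\,8x^2/(x^2-1)^2\}$. For $0<\alpha\le0.05$,*
$$\sup_\lambda\mathrm{size}_2(\lambda,\alpha)=M(z_\alpha)>\alpha .$$

**Corollary 3** *Let $\tilde K$ be the centered Gram matrix of $r=\lfloor m^{2/3}\rfloor$ sample points. Compute the Pearson threshold from $\hat t_j=\mathrm{tr}[(2\tilde K/r)^j]$, $j=1,2,3$, at cost $O(m^2)$. If $\Phi(-\sqrt3)\le\alpha\le0.1$, the resulting MMD test has asymptotic Type I error at most $\alpha$, for every bounded kernel and every $P$ with $C\neq0$.*

**Proof** By the law of large numbers, the empirical covariance operator converges to $C$ in Hilbert–Schmidt norm, and its trace converges to $\mathrm{tr}\,C$. Hence $\hat t_j\to t_j$. The threshold is continuous in these traces, and $W$ has a continuous law. Now apply (1), Slutsky's lemma and Theorem 1(b). ■

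### 3.2 The influence of one weight

We work with centered generalized Gamma convolutions (see [5]). For a finite measure $\pi$ on $[0,3/2]$, let $X_\pi$ have cumulant generating function
$$K(z)=\int\psi_b(z)\,\pi(db),\qquad\psi_b(z)=\frac{-\log(1-bz)-bz}{b^2}=\int_0^1\frac{uz^2}{1-buz}\,du .$$
An atom of mass $w$ at $b>0$ contributes an independent summand $b(G_{w/b^2}-w/b^2)$. An atom at $0$ contributes a Gaussian of variance $w$. General $\pi$ are obtained by weak limits.

The variance of $X_\pi$ is the mass of $\pi$, and its third cumulant is $2\int b\,d\pi$. A spectrum corresponds to the probability measure $\sum_l\frac12a_l^2\delta_{a_l}$ with $a_l=2\lambda_l/\sigma$, which has mean $\mu$. Pearson's approximation replaces this measure by $\delta_\mu$.

Fix $x>0$. Let $\mathcal L$ be the upward contour made of the rays $\arg z=\pm60^\circ$, $|z|\ge1/2$, joined by the arc of $|z|=1/2$ through $1/2$. Write $\langle F\rangle$ for the integral of $F(z)e^{K(z)-xz}$ along $\mathcal L$, divided by $2\pi i$. The tail and the density of $X_\pi$ at $x$ are
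$$T=\langle1/z\rangle,\qquad f=\langle1\rangle.\tag{2}$$

To justify (2), note that for $c\ge0$ and $60^\circ\le|\theta|\le90^\circ$, where $\theta=\arg z$,
$$\mathrm{Re}\,\frac{z^2}{1-cz}=\frac{|z|^2(\cos2\theta-c|z|\cos\theta)}{|1-cz|^2}\le0.$$
If $\pi\{0\}>0$, we may therefore deform the usual vertical inversion contour into $\mathcal L$. On the rays $|e^{K(z)-xz}|\le e^{-x|z|/2}$, so the general case follows by dominated convergence. The same bound shows that $T$ is weakly continuous in $\pi$, and justifies all differentiations under the integral below.

From now on $\pi$ is a probability measure with mean $\mu$ and at least one atom. Then $X_\pi$ is a centered Gamma or Gaussian variable plus an independent centered variable, so $f>0$. Define the smooth functions
$$J(c)=\frac1f\Big\langle\frac z{1-cz}\Big\rangle,\qquad I(c)=\frac1f\Big\langle\frac{\psi_c}z\Big\rangle=\int_0^1uJ(cu)\,du .$$
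Adding mass to $\pi$ at $c$ changes $T$ at rate $fI(c)$.

Integration by parts gives $\langle F'+(K'-x)F\rangle=0$, where $K'(z)=\int z(1-bz)^{-1}\pi(db)$. Taking $F=1$ and $F=z/(1-cz)$, we obtain
$$\int J\,d\pi=x,\qquad 1+(c^2J)'+\int J[b,c]\,\pi(db)-xJ(c)=0.\tag{3}$$
Square brackets denote divided differences.

Suppose that $D(c):=J(c)-A-Bc$ vanishes on the support of $\pi$, for some constants $A,B$. Put
$$S(c)=c^2D(c),\qquad N(c)=\int_0^cuD(u)\,du,$$
so that $I(c)=A/2+Bc/3+N(c)/c^2$. By (3), $A=x-\mu B$ and
$$S'(c)+\int D[b,c]\,\pi(db)-xD(c)=-p(c),\tag{4}$$
where
$$p(c)=1-x^2+2xc+B\big(1+\mu x-(2\mu+x)c+3c^2\big).$$
Off the support, (4) reads
$$S'+hS=-p,\qquad h(c)=\frac1{c^2}\Big(\int\frac{\pi(db)}{c-b}-x\Big).\tag{5}$$
On any interval of $(0,3/2)$ that avoids the support, let $H=\exp\int h$. Then $(SH)'=-pH$.

**Lemma 4** *Suppose that $D$ vanishes on the support of $\pi$.*

*(i) At every zero $c\ge0$ of $D$, $\ (c^2+\pi\{c\})D'(c)=-p(c)$.*

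*(ii) Let $(c_1,c_2)$ avoid the support, with $D(c_2)=0$. Then $H$ is bounded near $c_2$, and $S(c)H(c)=\int_c^{c_2}pH$. If $c_1$ is a positive zero of $D$, or if $c_1=0$ and $\pi\{0\}>0$, then $H$ is bounded near $c_1$, and also $S(c)H(c)=-\int_{c_1}^cpH$.*

*(iii) The polynomial $p$ changes sign strictly between any two positive zeros of $D$. If $\pi\{0\}>0$, it also changes sign between $0$ and any positive zero.*

**Proof** For (i), use (4) and note that $D[b,c]=0$ for every $b\ne c$ in the support. For (ii), $h$ is bounded above near $c_2$, and in the stated cases it is bounded below near $c_1$. Thus $H$ is bounded and $SH\to0$ at these endpoints.

Since $p\not\equiv0$, part (i) shows that $D$ vanishes on no interval. Between two zeros there is therefore a component of $\{D\neq0\}$. On this component $\int pH=0$ by (ii), which gives (iii). ■

When $B\ne0$, write $p(c)=3B(c^2-sc+t)$. Comparing coefficients and then eliminating $B$ gives
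$$3s=2\mu+x-\frac{2x}B,\qquad3t=1+\mu x-\frac{x^2-1}B,\tag{6}$$
$$x^3-3x-2\mu=3s(x^2-1)-6xt.\tag{7}$$

### 3.3 Three moments

The next lemma will rule out a Gaussian component in an extremal law. It is here that $\sqrt3$ enters.

**Lemma 5** *Let $\pi=v\delta_0+(1-v)\delta_a$, with $0\le v<1$ and $0<a\le\sqrt2$. Choose $A,B$ so that $D(0)=D(a)=0$. If $1<x\le\sqrt3+0.7\mu$ and $p(0)\ge0$, then $N(a)>0$. When $v=0$, one always has $p(0)=0$.*

**Proof** The last claim is Lemma 4(i) at $c=0$. From $p(0)\ge0$ and $x>1$ we get $B>0$ and $t\ge0$. If $s\le0$, then $p>0$ on $(0,a)$, so $S>0$ by Lemma 4(ii) and we are done. Assume $s>0$.

We first bound $s$. The polynomial $p$ has a real root: at $0$ if $v=0$, and by Lemma 4(iii) otherwise. Hence $t\le s^2/4$, and (7) gives $U(s)\le0$, where
$$U(y)=3y(x^2-1)-\tfrac32xy^2-(x^3-3x-2\mu).$$
By (6), $s<(2\mu+x)/3$. Since $\mu\le2x$ and $x^2<12$,
$$U\big((2\mu+x)/3\big)=\tfrac x6\,(12+8\mu x-4\mu^2-x^2)>0.$$
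Next,
$$-U(0.4\mu)=x^3-1.2\mu x^2+(0.24\mu^2-3)x-0.8\mu$$
is convex in $x\ge1$. At $x=1$ it equals $-2-2\mu+0.24\mu^2<0$. At $x=\sqrt3+0.7\mu$ it equals $-0.2\mu+0.03\sqrt3\,\mu^2-0.077\mu^3<0$. So $U(0.4\mu)>0$, and concavity of $U$ forces
$$s<0.4\mu\le0.4a.$$
Moreover $x\ge\sqrt3$, since otherwise $U(s)>2\mu-\frac32\sqrt3\,(0.4\mu)^2>0$.

We now compare $S/(3B)$ with
$$S_1=-\ell s\,c^3(a-c),\qquad S_2=\ell\,(c-s)\,c^3(a-c),\qquad\text{where }\ell=\frac1{1+ax}.$$
Let $y_i=S/(3B)-S_i$. Here $c^2h=v/c-(1-v)/(a-c)-x$, and (5) gives $(y_iH)'=-F_iH$ with
$$F_1=t-\ell sva+c^2\big(1-\ell s(x+3a)\big)+4\ell sc^3,$$
$$F_2=t+\ell c^3(a-c)+\ell(c-s)\big(va+c^2(x+3a-4c)\big).$$
As in Lemma 4(ii), $y_iH=\int_c^aF_iH$. When $v>0$, also $y_iH=-\int_0^cF_iH$.

Since $x>a$, we have $F_2\ge0$ on $[s,a]$, and so $y_2\ge0$ there.

For $a\le\sqrt2$ we have $1.2a^2\le1+0.6\sqrt3\,a$. Hence $s(x+3a)\le1+ax$, and $F_1$ is increasing. If $F_1(c)\ge0$, the first integral formula gives $y_1(c)\ge0$. If $F_1(c)<0$, then $v>0$, and the second formula gives the same conclusion.

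Using $S_1$ on $(0,s)$ and $S_2$ on $(s,a)$,
$$\frac{N(a)}{3B\ell}\ge\int_s^ac^3(a-c)\,dc-s\int_0^ac^2(a-c)\,dc\ge a^5\Big(\frac1{20}-\frac{0.4^4}4-\frac{0.4}{12}\Big)>0.\qquad■$$

To pass from thresholds to levels, we need two facts about Gamma tails. They are proved in Appendix A.

**Lemma 6** *Let $0\le\mu\le\sqrt2$. Then*

*(a) $T_\mu(\sqrt3+0.7\mu)\le\Phi(-\sqrt3)$;*

*(b) $T_\mu(x)\ge\min\{T_0(x),T_{\sqrt2}(x)\}$ for every $x>1$.*

**Proof of Theorem 1** Fix $\mu$ and $x\ge1.2$. Consider all probability measures of mean $\mu$ that have the form
$$\pi=\tfrac12a^2\delta_a+\pi',\qquad\pi'\text{ a nonnegative measure on }[0,a].$$
Necessarily $\mu\le a\le(2\mu)^{1/3}\le\sqrt2$. This class is weakly compact. It contains $\delta_\mu$ and the measure of every spectrum with skewness $2\mu$. Let $\pi$ be any maximizer of $T$ in the class. If $\pi'=0$ then $\pi=\delta_\mu$, so assume $\pi'\ne0$.

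*Step 1: optimality conditions.* Given $c\in[0,a]$, replace $\pi'$ by $(1+\eta)\pi'+\varepsilon\delta_c$, and multiply the resulting variable by $r$. These operations preserve the form of $\pi$.

Let $w$ be the mass of $\pi'$. The derivatives of the mass and first moment of $\pi$ are $(w,\int b\,d\pi')$ in $\eta$, and $(2,3\mu)$ in $r$. These vectors are linearly independent, because $\int b\,d\pi'\le\mu w$. For small $\varepsilon\ge0$ we can therefore restore both constraints by adjusting $\eta$ and $r$.

Hence there are multipliers $A,B$, not depending on $c$, such that
$$T-f\cdot\Big(\frac A2\int d\pi+\frac B3\int b\,d\pi\Big),\qquad f\text{ held fixed},$$
is stationary in $\eta$ and $r$, and has nonpositive derivative in $\varepsilon$.

The condition in $\varepsilon$ gives $I(c)\le A/2+Bc/3$ on $[0,a]$, and so $N\le0$ there. The condition in $\eta$ gives equality on the support of $\pi'$. Thus $D$ vanishes at all support points in $[0,a)$. The condition in $r$ is $x=A+B\mu$, so $\int D\,d\pi=0$ by (3), and therefore $D(a)=0$. Lemma 4 now applies.

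*Step 2: there is no support in $(0,a)$.* Suppose $b\in(0,a)$ is a support point. Since $N(0)=N(b)=0$, the function $D$ has a zero $c_1\in(0,b)$. By Lemma 4(iii), $p$ has roots $r_1\in(c_1,b)$ and $r_2\in(b,a)$. As $p$ has no further root, $D$ has no other positive zero, and $\pi\{0\}=0$.

Since $N\le0$, the signs of $D$ on $(0,c_1)$, $(c_1,b)$ and $(b,a)$ are $-,+,-$. In particular $N(c_1)<0$, so the support is $\{b,a\}$. As $S>0$ just to the right of $c_1$, Lemma 4(ii) shows that $p<0$ there. Hence $B<0$.

Multiply (5) by $c$ and integrate by parts over $(0,b)$:
$$\int_0^bcp(c)\,dc=\int_0^bcD(c)\,\omega(c)\,dc,\qquad\omega(c)=c+x+\frac{\pi\{b\}}{b-c}+\frac{\pi\{a\}}{a-c}.$$
Since $N(b)=0$, we may replace $\omega$ by $\omega-\omega(c_1)$. The latter has the sign of $D$, so the integral is positive. Thus $\int_0^bc(c-r_1)(r_2-c)\,dc>0$. This integrand is positive on $(b,r_2)$, so its integral over $(0,r_2)$ is positive too. That means $r_1<r_2/2$.

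Put $\tau=\sqrt{2r_1r_2}$. Then $\tau<a\le\sqrt2$, $t=\tau^2/2$, $s\ge3\tau/2$ and $\mu\ge\tau^3/2$. Since $B<0$, (6) gives $3t>1+\mu x$, and hence
$$x<(3\tau^2-2)/\tau^3 .$$
The right side increases on $(0,\sqrt2]$. It equals $1$ at $\tau=1$ and $\sqrt2$ at $\tau=\sqrt2$. So $1<\tau<\sqrt2$ and $1.2\le x<\sqrt2$. Also, (7) gives
$$V(x,\tau):=3x-x^3+\tau^3+\tfrac92\tau(x^2-1)-3x\tau^2\le0.$$

On this rectangle, however, $\partial_xV=3-3x^2+\tau(9x-3\tau)>0$. Furthermore
$$V(1.2,\tau)=1.872+1.98\tau-3.6\tau^2+\tau^3$$
decreases on $[1,\sqrt2]$ to $3.98\sqrt2-5.328>0$. This is a contradiction. Every maximizer is therefore supported in $\{0,a\}$, which proves (c).

*Step 3: there is no atom at $0$.* Let $x\le\sqrt3+0.7\mu$, and suppose $\pi\{0\}>0$. If $p(0)<0$, Lemma 4(ii) makes $S$, and hence $N$, positive near $0$. If $p(0)\ge0$, Lemma 5 gives $N(a)>0$. Both contradict $N\le0$. So $\delta_\mu$ is the only maximizer, which proves (a).

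*Step 4: the range of levels.* We have $T_0(1.2)>0.1$. Also $T_{\sqrt2}(1.2)=\mathbf P(\chi_1^2>2.697\ldots)>0.1$, since the upper 10% point of $\chi_1^2$ is $2.705\ldots$ For $\Phi(-\sqrt3)\le\alpha\le0.1$, Lemma 6 therefore places $q_\alpha(\mu)$ in $[1.2,\sqrt3+0.7\mu]$, and (a) applies.

Conversely, suppose $z_\alpha>\sqrt3$. Take $\pi=(1-\frac12a^2)\delta_0+\frac12a^2\delta_a$, so that $\mu=a^3/2$, and let $a\to0$. On $\mathcal L$ we have $K-\psi_\mu=a^4z^4/8+O(a^5|z|^5)$. By (2),
$$\mathbf P\big(X_\pi>q_\alpha(\mu)\big)-\alpha=\frac{a^4}8\,(z_\alpha^3-3z_\alpha)\,\Phi'(z_\alpha)+o(a^4),$$
which is positive for small $a$. Replacing the Gaussian component by sufficiently many equal small weights gives a spectrum with $\mathrm{size}_3>\alpha$. This proves (b). ■

### 3.4 Two moments

**Proof of Theorem 2** Consider the probability measures
$$\pi=v\delta_0+\sum_lu_l\delta_{a_l},\qquad a_l=\sqrt{2u_l},\quad u_1\ge u_2\ge\dots\ge0.$$
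Since $u_l\le1/l$, they form a weakly compact set in which the spectra are dense. Let $\pi$ maximize $T$ over this set.

The derivatives of $T$ in $u_l$ and $v$ are $fJ(a_l)/2$ and $fJ(0)/2$. Variance can be transferred between any two components, so $J$ is constant on the support. By (3), the constant is $x$. Lemma 4 applies with $A=x$, $B=0$ and
$$p(c)=2x(c-c_0),\qquad c_0=\frac{x^2-1}{2x}>0.$$

If $v>0$, Lemma 4(i) gives $J'(0)>0$. Moving a small variance $u$ from the Gaussian to a new weight then changes $T$ by $\frac13fJ'(0)\,u\sqrt{2u}+O(u^2)>0$. Hence $v=0$. In particular, the maximum is strictly larger than $\Phi(-x)$.

If a value $c>0$ occurs at least twice among the $a_l$, transfer variance between two copies. The second derivative of $T$ is $fJ'(c)/c$, which must be nonpositive. By Lemma 4(i), $c\ge c_0$.

By Lemma 4(iii), the nonzero $a_l$ take at most two values. If there are two, they satisfy $b<c_0<a$, so $b$ occurs exactly once. Appendix B shows that such a point is never a local maximum. There are thus $n$ equal weights $\sqrt{2/n}$, with $n=1$ or $\sqrt{2/n}\ge c_0$. This proves the formula for $M$.

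Now let $\alpha\le0.05$ and $z=z_\alpha$. We claim that
$$T_{\sqrt2}(z)=2\Phi\Big(-\sqrt{1+\sqrt2z}\Big)\ge\alpha.$$
If $z\ge1.94$, this holds because $1+\sqrt2z\le z^2$. Otherwise the left side exceeds $2\Phi(-1.94)>0.05$.

Lemma 6(b) now gives $q_\alpha(\sigma/t_1)\ge z$, so $\mathrm{size}_2\le M(z)$. For the reverse inequality, take $n$ weights equal to $1$ and $j$ weights equal to $j^{-3/4}$. As $j\to\infty$, we have $\sigma/t_1\to0$, while $X$ converges to a standardized $\chi_n^2$. ■

### 3.5 Discussion

The worst spectra for the Gamma threshold have a few large eigenvalues above a long, flat floor. The floor raises the mean without changing the shape, so the fitted law is nearly normal while the true law remains skewed. Pearson's threshold depends on the mean only through a shift, and is not misled in this way.

The tail bounds also hold when $X$ has a Gaussian component, since the classes used in the proofs allow one. Such limits arise for kernel statistics in growing dimension [12].

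The results have three limitations. They concern the limiting null law, so Corollary 3 is asymptotic. The endpoint $0.1$ in Theorem 1(b) is not claimed to be optimal. Finally, Theorem 1 concerns the standard three-moment (type III) curve of [13, 14]. It does not cover the variant in [7, 8], which selects a Pearson curve using a generic lower bound on the kurtosis.

## 4 Numerical values

Theorem 2 reduces the worst case of the Gamma threshold to a few $\chi^2$ probabilities. At $\alpha=0.05$, only $n\le7$ need be considered (Table 1).

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Tail (%) | 6.819 | **7.102** | 7.098 | 7.040 | 6.972 | 6.906 | 6.843 |

Table 1: $\mathbf P(\chi_n^2>n+z_{0.05}\sqrt{2n})$.

The worst-case size at nominal 5% is therefore exactly $\exp(-1-z_{0.05})\approx7.10\%$ with two moments, and exactly 5% with three. At nominal 1% and 0.1%, the two-moment worst cases are 3.83% and 2.05%, both with $n=1$.

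Theorem 2 also gives a valid 5% rule from two moments alone: reject when the statistic exceeds $t_1+x\sigma$, where $x=q_{0.05}(\sqrt2)=2.009\ldots$ No smaller constant works for all spectra.

## 5 Conclusion

Although it is inconsistent, the three-moment approximation controls the asymptotic Type I error of the kernel two-sample test at the 5% and 10% levels, whatever the bounded kernel and the distribution. The guarantee ends exactly at $\Phi(-\sqrt3)$, and below that level Theorem 1(c) supplies a valid replacement. The two-moment approximation has no such guarantee at any level up to 5%, and its worst case is now known exactly. The same conclusions apply to every test whose limiting null law is a nonnegatively weighted sum of central $\chi^2$ variables, including the independence test of [9].

## A Proof of the Gamma tail bounds

We prove Lemma 6. Take $\pi=\delta_\mu$ with $\mu>0$. For any $A,B$ with $D(\mu)=0$,
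$$\partial_\mu T_\mu(x)=fI'(\mu)=f\Big(\frac B3-\frac{2N(\mu)}{\mu^3}\Big),\qquad\partial_xT_\mu(x)=-f.\tag{8}$$

**Part (a).** Let $x=\sqrt3+0.7\mu$, and choose $A,B$ as in Lemma 5 with $v=0$. That lemma gives $N(\mu)>0$ and $p(0)=0$. The latter implies $B=(x^2-1)/(1+\mu x)\le2$. By (8), the total derivative of $T_\mu(\sqrt3+0.7\mu)$ in $\mu$ is at most $f\cdot(2/3-0.7)<0$. Its value at $\mu=0$ is $\Phi(-\sqrt3)$.

**Part (b).** Fix $x>1$, and choose $A=x$, $B=0$. Then $p(c)=2x(c-c_0)$ with $c_0=(x^2-1)/(2x)$, and
$$h(c)=-\frac1{c^2}\Big(x+\frac1{\mu-c}\Big).$$
Lemma 4(ii) and Fubini's theorem give
$$N(\mu)=\int_0^\mu p(c)\rho_\mu(c)\,dc,\qquad\rho_\mu(c)=H(c)\int_0^c\frac{du}{uH(u)}.$$
By (8), $\partial_\mu T_\mu(x)$ has the sign of $c_0-\bar c(\mu)$, where $\bar c(\mu)$ is the mean of the density proportional to $\rho_\mu$ on $(0,\mu)$. It suffices to show that $\bar c$ is nondecreasing, for then $T_\mu(x)$ is unimodal in $\mu$.

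For a function $w$, let $\bar w(c)$ be its average over $(0,c)$ with respect to $du/(uH(u))$. If $y'-hy=w/c$ and $y/H\to0$ at $0$, then $y/\rho_\mu=\bar w$.

First take $y=c(\mu-c)^2$, for which
$$w=(\mu-c)\big(1+x\mu+(\mu-x)c-3c^2\big).$$
Both factors are concave and positive at $0$, and $w'(0)=\mu^2-2x\mu-1<0$. So $w$ is log-concave, hence decreasing, up to its first zero, and it is nonpositive from there to $\mu$. Since $\bar w=y/\rho_\mu>0$, we have $w\le\bar w$ throughout, and $\bar w$ is nonincreasing. Therefore
$$w_1:=\frac{\rho_\mu}{c(\mu-c)^2}$$
is nondecreasing.

Next take $y=\partial_\mu\rho_\mu$. Differentiating $\rho_\mu'-h\rho_\mu=1/c$ in $\mu$ gives $y'-hy=w_1/c$. Thus $\partial_\mu\log\rho_\mu=\bar w_1$ is nondecreasing in $c$.

For $\mu'>\mu$, it follows that $\rho_{\mu'}/\rho_\mu$ is nondecreasing on $(0,\mu)$. The remaining mass of $\rho_{\mu'}$ lies to the right of $\mu$. Hence $\bar c(\mu')\ge\bar c(\mu)$. ■

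## B Proof that two distinct weights are not optimal

In the setting of Section 3.4, let
$$\pi=\kappa a^2\delta_a+\tfrac12b^2\delta_b,\qquad\kappa\in\{\tfrac12,1,\tfrac32,\dots\},$$
with $b<c_0<a$ and $D(a)=D(b)=0$. Vary $u=\kappa a^2$, keeping $\kappa$ and the total variance fixed. We show that $T''>0$.

We have $\partial_uK=\frac{z^2}2\big((1-az)^{-1}-(1-bz)^{-1}\big)$. Differentiating (2) twice,
$$\begin{aligned}\frac{4T''}f&=\frac{D'(a)}{\kappa a}+\frac{2D'(b)}b+D[0,a,a]-2D[0,a,b]+D[0,b,b]\\&=\frac{(\kappa+1)D'(a)}{\kappa a}+\frac{3D'(b)}b+D(0)L^2,\end{aligned}$$
where $L=1/b-1/a$. Put
$$y=x+\kappa a+\frac b2,\qquad Y=\frac ya,\qquad d=yL,\qquad\xi=\frac{1/b-1/c_0}L\in(0,1).$$
Equation (4) at $c=0$ gives $D(0)=p(0)/y$, and Lemma 4(i) gives $D'(a)$ and $D'(b)$. Substituting,
$$\frac{2y^2}{fxc_0L}\,T''=R(\xi):=2\xi(Y+d)^2-\frac{1-\xi}\kappa\,Y^2-d.$$

We next bound $\xi$ from below. On $(b,a)$,
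$$H(c)=e^{y/c}\,(1/c-1/a)^\kappa\,(1/b-1/c)^{1/2},$$
and $\int_b^apH=0$ by Lemma 4(ii). After the substitution $1/c=1/b-L\theta$, this says that $\xi$ is the mean of the density on $(0,1)$ proportional to
$$\theta^{1/2}(1-\theta)^\kappa e^{-d\theta}(1/b-L\theta)^{-3}.$$
The last factor is increasing. Integrating the derivative of $\theta(1-\theta)$ times this density gives
$$\tfrac32(1-\xi)-(\kappa+1)\xi\le d\,\mathbf E[\theta(1-\theta)]\le d\,\xi(1-\xi).$$
Hence $\xi\ge\xi_0$, where $\xi_0\in(0,1)$ solves
$$\frac3{2\xi_0}-\frac{\kappa+1}{1-\xi_0}=d.\tag{9}$$

Let $w=(1-\xi_0)/\kappa$ and $Z=wY$. Since $\kappa+1\le3\kappa$, (9) gives $2\xi_0\ge3w/(3+dw)$. As $R$ is increasing,
$$(3+dw)\,R(\xi)\ge d\,\big(6Z-Z^2-3+2dw\big).\tag{10}$$

It remains to bound $Z$. From $d>0$ we get $1-\xi_0>(2\kappa+2)/(2\kappa+5)$. The variance constraint gives $\kappa<a^{-2}<\kappa+\frac12$, and $c_0<a$ gives $x/a<1+\sqrt{1+a^{-2}}$. Therefore
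$$\kappa+\sqrt\kappa<Y<\kappa+\tfrac32+\sqrt{\kappa+\tfrac32}.$$

If $\kappa\ge1$, then $4/7<Z<5$, and on this interval $6Z-Z^2-3>0$.

If $\kappa=\frac12$, then $1<w<2$ and $1<Y<2+\sqrt2$. The case $Z\le5$ is as before. If $Z>5$, then $w>10/7$, so $\xi_0<2/7$. By (9), $d>3.15$, and so $2dw>9$. Meanwhile $Z<4+2\sqrt2$ gives $6Z-Z^2-3>-3-4\sqrt2>-9$.

In every case the right side of (10) is positive. ■
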